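\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Are Optimization Curves Convex Under Local Smoothness?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barzilai, Shamir and Zamani proved that gradient descent on a convex $L$-smooth function has a convex optimization curve for step sizes up to $1.75/L$, and that this constant is optimal. We show that their threshold, unlike the classical descent threshold $2/L$, fails when $L$ is measured along the trajectory, and we determine what replaces it. For convex $C^2$ functions whose Hessian is at most $L$ on the polygonal path through the iterates, the exact threshold is $\gamma/L$, where $\gamma=1.6505\ldots$ is an explicit constant. If convexity too is assumed only along the path, the exact threshold is $1/(L\ln2)$. The matching counterexamples are $C^\infty$ functions on the plane. All three thresholds carry over to proximal gradient descent. On Riemannian manifolds, $1.75/L$ fails even under global geodesic convexity and smoothness: step sizes up to $1/(L\ln 2)$ give a convex curve, while every step size above $(1+\sqrt5)/(2L)$ can fail on a surface of non-positive curvature.
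\end{abstract}

\section{Introduction}

Gradient descent with step size $\eta>0$, applied to $f:\R^d\to\R$ from a point $x_0$, produces the iterates
\[
x_{n+1}=x_n-\eta\nabla f(x_n)~.
\]
Its \emph{optimization curve} $n\mapsto f(x_n)$ is convex when the decrements $\Delta_n=f(x_n)-f(x_{n+1})$ never increase, so that slow progress is never followed by faster progress. \citet{bsz} proved that this holds for every convex $L$-smooth $f$ if $\eta\le1.75/L$, and gave a one-dimensional counterexample for $\eta\in(1.75/L,2/L)$.

In their theorem, $L$ bounds the curvature of $f$ on the whole space. However, step sizes are often compared with the curvature that the algorithm actually meets, which can be far smaller \citep{malitsky,cohen,mishkin}. We therefore ask how far the hypotheses of the theorem can be localized. Information at the iterates alone is not enough, as one sees by smoothing the first example of \citet{bsz}:

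\begin{example}
Fix $\eta>0$, and let $f$ be a $C^\infty$ convex function equal to $|x|+\max\{0,x\}$ outside $[-\eta/8,\eta/8]$. Starting from $x_0=-\eta/4$, all iterates lie in $x_0+\eta\mathbb{Z}$, where $f''$ vanishes. Nevertheless, $\Delta_0<0<\Delta_1$.
\end{example}

This leads us to assume $0\preceq\nabla^2f\preceq LI$ on the \emph{path}, the union of the segments $[x_n,x_{n+1}]$. For two basic properties of gradient descent, this assumption is as good as the global one. Taylor's formula gives $\Delta_n\ge\eta(1-\eta L/2)\norm{\nabla f(x_n)}^2$. Also, $\nabla f(x_{n+1})=(I-\eta\bar H)\nabla f(x_n)$, where $\bar H$ is the average Hessian on the segment. Hence both the function values and the gradient norms are non-increasing for $\eta\le2/L$.

For convexity of the curve, the situation is less clear. The proof of the $1.75/L$ bound rests on the inequality
\begin{equation}\label{eq:interp}
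f(x)\ge f(y)+\inner{\nabla f(y)}{x-y}+\tfrac1{2L}\norm{\nabla f(x)-\nabla f(y)}^2~,
\end{equation}
which holds for convex $L$-smooth functions on $\R^d$ \citep[Theorem 2.1.5]{nesterov}. It is derived by examining $f$ at an auxiliary point, generally off the segment $[x,y]$, and \citet{drori} showed that it can fail for functions defined only on an open convex set. The closest work to ours is \citet[Theorem 3.1]{hieu}, which states that $1.75/L$ remains valid when the Hessian is bounded on the entire sublevel set $\{f\le f(x_0)\}$. An argument in the appendix of \citet{bsz} needs only the path, but it requires $\eta\le1/L$. To our knowledge, nothing was known for the path assumption between $1/L$ and $1.75/L$.

We close this gap, and find that the answer depends on where convexity is assumed. The following table gives the largest value of $\eta L$ that guarantees a convex curve for $C^2$ functions.
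\begin{center}
\begin{tabular}{llll}
\hline
$\nabla^2f\succeq0$ & $\nabla^2f\preceq LI$ & exact threshold & \\
\hline
everywhere & everywhere & $1.75$ & \citet{bsz}\\
everywhere & on the path & $\gamma=1.6505\ldots$ & Theorems \ref{thm:pos} and \ref{thm:neg}\\
on the path & on the path & $1/\ln2=1.4426\ldots$ & Theorem \ref{thm:local}\\
\hline
\end{tabular}
\end{center}
The constant $\gamma$ is defined in (\ref{eq:gamma}). To obtain it, we bound $f(x_2)$ from below by an average of the tangent planes along the first step. The choice of averaging weights and the choice of the Hessian along that step form a zero-sum game, which we solve explicitly. The optimal weights prove the positive result, and the optimal Hessian profile yields the counterexample.

We then consider two other settings. For proximal gradient descent, all three thresholds are unchanged (Theorem \ref{thm:prox}). For Riemannian gradient descent, $\eta L\le1/\ln2$ still suffices (Theorem \ref{thm:riem}). On the other hand, once $\eta L$ exceeds the golden ratio $1.618\ldots$, the curve can be non-convex even though $f$ is geodesically convex and $L$-smooth everywhere (Theorem \ref{thm:golden}).

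\section{Preliminaries}

\begin{definition}
The \emph{path} of a sequence of iterates is $\Gamma=\bigcup_{n\ge0}[x_n,x_{n+1}]$. A function $f\in C^2(\R^d)$ is \emph{$L$-smooth along the path} if $\norm{\nabla^2f}\le L$ on $\Gamma$ in operator norm, and \emph{convex along the path} if $\nabla^2f\succeq0$ on $\Gamma$.
\end{definition}

Any iterate can serve as the starting point, so in the positive results it suffices to prove $\Delta_0\ge\Delta_1$. Replacing $(f,\eta)$ by $(tf,\eta/t)$ with $t>0$ preserves the iterates, so in the counterexamples we may take $L=1$.

For continuous functions $M:[0,1]\to\R$ and $V:[0,1]\to\R^d$, and for $s\in[0,1]$, define
\[
\Phi_{M,V}(s)=\int_0^s(1+u)M(u)\,du+\int_s^1(2u-1)M(u)\,du-\eta\inner{\int_0^sV}{\int_0^1V}~.
\]
This expression is the second difference of the curve, with $f(x_2)$ replaced by the value of a tangent plane:

\begin{lemma}\label{lem:tangent}
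Let $x_0,x_1,x_2$ be gradient descent iterates for $f\in C^2(\R^d)$. Put
\[
z(u)=x_0+u(x_1-x_0),\qquad V(u)=\nabla^2f(z(u))(x_0-x_1),\qquad M(u)=\inner{V(u)}{x_0-x_1}~,
\]
and let $\ell_s$ be the affine function tangent to $f$ at $z(s)$. Then for all $s\in[0,1]$,
\[
f(x_0)-2f(x_1)+\ell_s(x_2)=\Phi_{M,V}(s)~.
\]
If $0\preceq\nabla^2f\preceq LI$ on $[x_0,x_1]$, then also $\norm{V}^2\le LM$ on $[0,1]$.
\end{lemma}

\begin{proof}
For any $\varphi\in C^2[0,1]$, Taylor expansion of $\varphi(0)$ and $\varphi(1)$ around $s$ gives
\begin{equation}\label{eq:taylor}
\varphi(0)-2\varphi(1)+\varphi(s)+(2-s)\varphi'(s)=\int_0^su\varphi''(u)\,du-2\int_s^1(1-u)\varphi''(u)\,du~.
\end{equation}
Take $\varphi=f\circ z$, so that $\varphi''=M$. We have $\nabla f(z(s))=\nabla f(x_0)-\int_0^sV$, and therefore $x_2=z(2)+\eta\int_0^1V$. Since $\eta\nabla f(x_0)=x_0-x_1$, it follows that
\[
\ell_s(x_2)=\varphi(s)+(2-s)\varphi'(s)+\int_0^1M-\eta\inner{\int_0^sV}{\int_0^1V}~.
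\]
Together with (\ref{eq:taylor}), this proves the identity. The last claim holds because $0\preceq H\preceq LI$ implies $H^2\preceq LH$.
\end{proof}

We will choose $s\in[0,1]$ at random. Writing
\begin{equation}\label{eq:w}
\lambda(u)=\Pr(s>u),\qquad w(u)=2u-1+(2-u)\lambda(u),\qquad P=\int_0^1V,\qquad Q=\int_0^1\lambda V~,
\end{equation}
Fubini's theorem gives
\begin{equation}\label{eq:avg}
\E\,\Phi_{M,V}(s)=\int_0^1wM-\eta\inner{Q}{P}~.
\end{equation}
The best distribution of $s$ leads to the constant
\begin{equation}\label{eq:gamma}
\gamma=\max_{\frac12\le c\le1}\frac{4c}{J(c)}~,\qquad
J(c)=(1+c)^2\ln\frac{3c+3}{c+3}+4(c+2)\ln\frac{c+4}{c+3}+\frac{c^2}2\ln\frac{c+4}{3c}-2~.
\end{equation}
Numerically, $\gamma=1.6505\ldots$, attained at $c\approx0.573$. The next lemma supplies the optimal strategies for both sides of the game.

\begin{lemma}\label{lem:game}
Let $c$ attain the maximum in (\ref{eq:gamma}). There is a distribution of $s$ for which $\lambda$ is continuous, $w>0$ on $[0,1]$, and the following hold:
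\begin{enumerate}
\item[(i)] $\int_0^1(\lambda+c)^2/w=4c/\gamma$.
\item[(ii)] If $\eta>\gamma$, then $b=(\lambda+c)/w$ satisfies $\Phi_{b^2,b}<0$ on all of $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_1=\frac{2c}{c+3}$ and $u_2=\frac{2c+2}{c+4}$. Define $\lambda$ by the first row of the following table. The other two rows follow by substitution.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & [0,u_1] & [u_1,u_2] & [u_2,1]\\ \hline
\lambda & 1 & c+4-\frac6{2-u} & 0\\
w & 1+u & (c+2)(2-u)-3 & 2u-1\\
b & \frac{1+c}{1+u} & \frac2{2-u} & \frac c{2u-1}
\end{array}
\]
Since $2-u_1=\frac6{c+3}$ and $2-u_2=\frac6{c+4}$, the function $\lambda$ is continuous and non-increasing. It defines a distribution supported on $[u_1,u_2]$. Moreover, $w\ge w(u_2)=\frac{3c}{c+4}>0$. Put $B(s)=\int_0^sb$. Integrating over the three intervals, we get
\[
\int_0^1wb^2=\int_0^1(\lambda+c)b=J(c)~,\qquad
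B(1)=(1+c)\ln\frac{3c+3}{c+3}+2\ln\frac{c+4}{c+3}+\frac c2\ln\frac{c+4}{3c}~.
\]
The first identity is (i). Differentiating $J$ gives $J'(c)=2B(1)$, because the remaining terms
$\frac{2(1+c)}{c+3}-\frac{4(c+2)}{(c+3)(c+4)}-\frac{2c}{c+4}$ sum to zero.

The derivative of $4t/J(t)$ has the sign of $J(t)-tJ'(t)$. This quantity equals $\frac{35}4\ln\frac97-\frac18\ln3-2\approx0.06$ at $t=\frac12$, and $8\ln\frac54-\frac12\ln\frac53-2\approx-0.47$ at $t=1$. Hence $c$ is an interior maximizer, and $J(c)=cJ'(c)=2cB(1)$. Consequently,
\[
\gamma B(1)=2\qquad\text{and}\qquad\int_0^1\lambda b=cB(1)~.
\]

Now consider $\Phi=\Phi_{b^2,b}$ for $\eta=\gamma$. By (\ref{eq:avg}), $\E\,\Phi(s)=2cB(1)-\gamma cB(1)^2=0$. Its derivative
\[
\Phi'(s)=b(s)\big((2-s)b(s)-2\big)
\]
is positive on $[0,u_1)$, zero on $[u_1,u_2]$, and negative on $(u_2,1]$. Thus $\Phi$ vanishes on $[u_1,u_2]$ and is negative elsewhere. Raising $\eta$ above $\gamma$ subtracts $(\eta-\gamma)B(s)B(1)$, which is positive for $s>0$. This proves (ii).
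\end{proof}

\section{Gradient Descent}

We first keep global convexity and localize only the smoothness.

\begin{theorem}\label{thm:pos}
Let $f\in C^2(\R^d)$ be convex, and $L$-smooth along the path of gradient descent with step size $\eta\in(0,\gamma/L]$. Then the optimization curve is convex.
\end{theorem}

\begin{proof}
Take $M,V$ from Lemma \ref{lem:tangent}, and $c,\lambda,w$ from Lemma \ref{lem:game}. Convexity gives $f(x_2)\ge\ell_s(x_2)$ for every $s$. Using (\ref{eq:avg}) and $4c\inner QP\le\norm{Q+cP}^2$, we obtain
\[
\Delta_0-\Delta_1\ge\int_0^1wM-\frac\eta{4c}\norm{Q+cP}^2~.
\]
By Cauchy--Schwarz, Lemma \ref{lem:game}(i) and $\norm V^2\le LM$,
\begin{equation}\label{eq:cs}
\norm{Q+cP}^2=\norm{\int_0^1(\lambda+c)V}^2\le\int_0^1\frac{(\lambda+c)^2}w\cdot\int_0^1w\norm V^2\le\frac{4cL}\gamma\int_0^1wM~.
\end{equation}
Hence $\Delta_0-\Delta_1\ge(1-\eta L/\gamma)\int_0^1wM\ge0$.
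\end{proof}

The proof ignores the smoothness of $f$ along the second step, so one might expect room for improvement. There is none, even if the Hessian is bounded on a neighborhood of the whole infinite path:

\begin{theorem}\label{thm:neg}
For every $L>0$ and $\eta\in(\gamma/L,2/L)$, there are a convex $f\in C^\infty(\R^2)$ and $x_0\in\R^2$ such that gradient descent converges to a minimizer of $f$, $\nabla^2f\preceq LI$ on a neighborhood of the closure of the path, and $\Delta_1>\Delta_0$.
\end{theorem}

Two dimensions are needed when $\eta\le1.75/L$. On the line, the first two steps cover an interval, and extending $f$ affinely beyond it gives a globally convex $L$-smooth function.

The construction starts from functions of the form $-u/\eta+\eps^2\psi(u,y/\eps)$ with $\eps$ small. Such a function is $1$-smooth on the relevant region as soon as $\psi(u,v)$ satisfies $\psi_{vv}<1$ there, whatever its other second derivatives are. Let $p_0=(0,0)$ and $p_1=(1,0)$, and associate with $\psi$ the ray and the number
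\[
p(r)=\big(1+r,\,-\eta r\,\psi_v(p_1)\big)\quad(r\ge0)~,\qquad S(\psi)=\psi(p_0)-2\psi(p_1)+\psi_u(p_1)~.
\]
In the coordinates $(u,v)$, the first three iterates will be close to $p_0,p_1,p(1)$. The following lemma, proved in the appendix, modifies $\psi$ along the ray so that the Hessian bound needs to be checked only on the first step.

\begin{lemma}\label{lem:lift}
Let $\eta\in(1,2)$. Let $\psi\in C^\infty(\R^2)$ satisfy $\nabla\psi(p_0)=0$, and suppose that $\nabla^2\psi\succeq0$ and $\psi_{vv}<1$ near $[p_0,p_1]$. Let $T$ be the affine function tangent to $\psi$ at $p_1$, and put $D(r)=(\psi-T)(p(r))$. Suppose that $a\in C^\infty(\R)$ is convex, non-decreasing, affine on a neighborhood of $[1,\infty)$, and satisfies
\[
a(0)=0<a'(0)~,\qquad a>D\ \text{ on }(0,\infty)~,\qquad S(\psi)+T(p(1))+a(1)<0~.
\]
Then there is $f\in C^\infty(\R^2)$ such that gradient descent from the origin converges to a global minimizer, $0\preceq\nabla^2f\preceq I$ near the closure of the path, and $\Delta_1>\Delta_0$. If $\psi$ is convex, then so is $f$.
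\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Assume $L=1$. We begin by prescribing the Hessian along the first step. For a polynomial $b$ and $k\in(0,1)$, put $m=b^2/k+1-k$ and
\begin{equation}\label{eq:model}
\psi_0(u,v)=A(u)+B(u)v+\tfrac k2v^2~,\qquad A(u)=\int_0^u(u-t)m(t)\,dt~,\qquad B(u)=\int_0^ub~.
\end{equation}
Then $\nabla\psi_0(p_0)=0$. On $[p_0,p_1]$, the Hessian of $\psi_0$ is $\left(\begin{smallmatrix}m&b\\b&k\end{smallmatrix}\right)\succ0$. Let $T_q$ denote the affine function tangent to $\psi_0$ at $q$. Since $p(1)=(2,-\eta B(1))$, applying (\ref{eq:taylor}) to $A$ gives
\begin{equation}\label{eq:modelphi}
S(\psi_0)+T_{(s,0)}(p(1))=-2A(1)+A'(1)+A(s)+(2-s)A'(s)-\eta B(s)B(1)=\Phi_{m,b}(s)~.
\end{equation}
Choose $b$ uniformly close to the function in Lemma \ref{lem:game}(ii), and $k$ close to $1$, so that (\ref{eq:modelphi}) is negative for all $s\in[0,1]$.

Next, we extend $\psi_0$ to a convex function that is as small as possible. By compactness, there is a closed rectangle $K$, containing $[p_0,p_1]$ in its interior, such that $\psi_0$ is convex on $K$ and $S(\psi_0)+T_q(p(1))<0$ for all $q\in K$. The function $\bar\psi=\max_{q\in K}T_q$ is convex and Lipschitz, equals $\psi_0$ on $K$, and satisfies $S(\bar\psi)+\bar\psi(p(1))<0$.

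Mollify $\bar\psi$, and subtract a linear function to make the gradient vanish at $p_0$. As the mollification radius tends to zero, the result converges to $\bar\psi$ locally uniformly, and in $C^2$ near $[p_0,p_1]$. For a small radius we thus obtain a convex Lipschitz $\psi\in C^\infty(\R^2)$ with $\nabla\psi(p_0)=0$, with $\psi_{vv}<1$ near $[p_0,p_1]$, and with
\[
S(\psi)+T(p(1))+D(1)=S(\psi)+\psi(p(1))<0~.
\]
Here and below, $p$, $T$ and $D$ refer to $\psi$.

It remains to find $a$. The function $D$ is convex, non-negative and Lipschitz, and $D(0)=0$. In particular, $D(r)\le rD(1)$ on $[0,1]$. Pick $D(1)<\alpha<\alpha'<-S(\psi)-T(p(1))$, and let $N$ exceed both $\alpha'$ and the Lipschitz constant of $D$. The function
\[
r\mapsto\max\{\alpha r,\ \alpha'+N(r-1)\}
\]
exceeds $D$ on $(0,\infty)$, equals $\alpha'$ at $r=1$, and has its only corner in $(0,1)$. Convolution with a narrow symmetric mollifier changes it only near the corner, and does not decrease it. The resulting function $a$ satisfies the hypotheses of Lemma \ref{lem:lift}, which completes the proof.
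\end{proof}

Theorem \ref{thm:pos} still uses one global fact, namely that the tangent planes along the first step lie below $f$ at $x_2$. When convexity is known only along the path, just the last of these planes is available, and the threshold drops again:

\begin{theorem}\label{thm:local}
Let $f\in C^2(\R^d)$ be convex along the path and $L$-smooth along the path. If $\eta\le1/(L\ln2)$, then the optimization curve is convex.

Conversely, for every $L>0$ and $\eta\in(1/(L\ln2),2/L)$, there are $f\in C^\infty(\R^2)$ and $x_0\in\R^2$ such that gradient descent converges to a global minimizer, $0\preceq\nabla^2f\preceq LI$ near the closure of the path, and $\Delta_1>\Delta_0$.
\end{theorem}

\begin{proof}
Convexity on $[x_1,x_2]$ gives $f(x_2)\ge\ell_1(x_2)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:ln2}
\norm P^2\le\int_0^1\frac{du}{1+u}\cdot\int_0^1(1+u)\norm V^2\le L\ln2\int_0^1(1+u)M~.
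\end{equation}
Lemma \ref{lem:tangent} with $s=1$ now yields $\Delta_0-\Delta_1\ge\int_0^1(1+u)M-\eta\norm P^2\ge0$.

For the converse, assume $L=1$. The function $b(u)=1/(1+u)$ has $\Phi_{b^2,b}(1)=\ln2-\eta(\ln2)^2<0$. Form $\psi_0$ as in (\ref{eq:model}), using a polynomial close to this function and $k$ close to $1$, and let $T$ be tangent to $\psi_0$ at $p_1$. By (\ref{eq:modelphi}), there is $\alpha>0$ with $S(\psi_0)+T(p(1))+\alpha<0$. Since $(\psi_0-T)(p(r))=O(r^2)$, its absolute value is smaller than $\alpha r$ on some interval $(0,r_1]$. Take a $C^\infty$ cutoff $\chi:\R\to[0,1]$ that equals $1$ for $u\le1+r_1/2$ and $0$ for $u\ge1+r_1$. Lemma \ref{lem:lift} then applies to $\psi=T+\chi(u)(\psi_0-T)$ and $a(r)=\alpha r$.
\end{proof}

\section{Proximal Gradient Descent}

Let $R$ be a proper closed convex function, let $R(x_0)<\infty$, and consider the iteration
\[
x_{n+1}=\operatorname*{argmin}_x\Big\{R(x)+\tfrac1{2\eta}\norm{x-x_n+\eta\nabla f(x_n)}^2\Big\}~.
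\]
Projected gradient descent is the case where $R$ is the indicator of a closed convex set. The extra term turns out to cost nothing:

\begin{theorem}\label{thm:prox}
For $f\in C^2(\R^d)$, the curve $n\mapsto(f+R)(x_n)$ is convex in each of the following cases:
\begin{enumerate}
\item[(a)] $f$ is convex and $L$-smooth on $\R^d$, and $\eta L\le1.75$.
\item[(b)] $f$ is convex on $\R^d$ and $L$-smooth along the path, and $\eta L\le\gamma$.
\item[(c)] $f$ is convex along the path and $L$-smooth along the path, and $\eta L\le1/\ln2$.
\end{enumerate}
None of the three constants can be increased.
\end{theorem}

\begin{proof}
Optimality follows by taking $R=0$. Write $x_{n+1}=x_n-\eta(g_n+\xi_{n+1})$, with $g_n=\nabla f(x_n)$ and $\xi_{n+1}\in\partial R(x_{n+1})$. Moving an affine function from $R$ to $f$ changes neither the iterates nor the hypotheses. We may therefore assume $\xi_1=0$ and $R(x_1)=0$, so that $R\ge0$. Put $\xi=\xi_2$. The subgradient inequality at $x_2$ gives
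\[
R(x_0)\ge\eta\inner\xi{g_0+g_1+\xi}\qquad\text{and}\qquad0\ge\eta\inner\xi{g_1+\xi}~.
\]
For $c\in[\frac12,1]$, combine these with weights $1-c$ and $2c-1$. Since $g_1=g_0-P$, we get
\[
R(x_0)-2R(x_1)+R(x_2)\ge(1-c)R(x_0)\ge\eta\inner\xi{g_0-cP}+\eta c\norm\xi^2~.
\]
The points $x_0,x_1,x_2+\eta\xi$ are gradient descent iterates. So for any distribution of $s$, Lemma \ref{lem:tangent} and (\ref{eq:avg}) give
\[
f(x_0)-2f(x_1)+\E\,\ell_s(x_2)=\int_0^1wM-\eta\inner QP-\eta\inner\xi{g_0-Q}~.
\]
Add the last two displays, and use $\inner\xi{Q-cP}+c\norm\xi^2\ge-\norm{Q-cP}^2/(4c)$. The second difference of $f+R$ is then at least
\begin{equation}\label{eq:prox}
\big(f(x_2)-\E\,\ell_s(x_2)\big)+\int_0^1wM-\frac\eta{4c}\norm{Q+cP}^2~.
\end{equation}

In case (b), take $s$ and $c$ from Lemma \ref{lem:game} and apply (\ref{eq:cs}). In case (c), take $s=c=1$ and apply (\ref{eq:ln2}). In both cases the first term of (\ref{eq:prox}) is non-negative, and hence so is the whole expression.

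In case (a), we use the same three instances of (\ref{eq:interp}) as \citet{bsz}. Let $s$ be uniform on $\{0,1\}$ and $c=\frac12$, so that $w=\frac32u$ and $Q=P/2$. The first term of (\ref{eq:prox}) is at least $\frac1{4L}(\norm{g_2-g_0}^2+\norm{g_2-g_1}^2)\ge\frac1{8L}\norm P^2$. The second equals $\frac32(f(x_0)-\ell_1(x_0))\ge\frac3{4L}\norm P^2$. Thus (\ref{eq:prox}) is at least $(\frac7{8L}-\frac\eta2)\norm P^2\ge0$.
\end{proof}

\section{Riemannian Gradient Descent}

On a complete Riemannian manifold, gradient descent reads $x_{n+1}=\exp_{x_n}(-\eta g_n)$ with $g_n=\operatorname{grad}f(x_n)$, and its path consists of the geodesic segments that it traverses. Euclidean interpolation arguments need not extend to this setting (see \citealp{criscitiello}). The proof of Theorem \ref{thm:local} does extend, because it never leaves the path.

\begin{theorem}\label{thm:riem}
Let $f$ be a $C^2$ function on a complete Riemannian manifold, with $0\preceq\operatorname{Hess}f\preceq LI$ on the path. If $\eta\le1/(L\ln2)$, then $\eta\norm{g_{n+1}}^2\le\Delta_n\le\eta\norm{g_n}^2$ for all $n$. In particular, the optimization curve is convex.
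\end{theorem}

\begin{proof}
It suffices to treat $n=0$. Let $z(u)=\exp_{x_0}(-u\eta g_0)$, and identify the tangent spaces along $z$ by parallel transport. Put $V(u)=\operatorname{Hess}f(z(u))[\eta g_0]$, $M=\inner V{\eta g_0}$ and $P=\int_0^1V$. Then $\norm V^2\le LM$, $(f\circ z)''=M$ and $g_1=g_0-P$. Therefore
\[
\Delta_0=\eta\norm{g_0}^2-\int_0^1(1-u)M~,\qquad\eta\norm{g_1}^2=\eta\norm{g_0}^2-2\int_0^1M+\eta\norm P^2~.
\]
The first identity gives the upper bound. Subtracting the second from the first and applying (\ref{eq:ln2}) gives the lower bound.
\end{proof}

One might hope to recover $1.75/L$ by assuming convexity and smoothness on the whole manifold. The next theorem shows that even $\gamma/L$ is then too large.

\begin{theorem}\label{thm:golden}
Let $L,\eta>0$ satisfy $\eta L>\frac{1+\sqrt5}2$. There are a complete $C^\infty$ metric on $\R^2$ with curvature in $[-1,0]$, a $C^\infty$ function $f$ that has a minimizer and satisfies $0\preceq\operatorname{Hess}f\preceq LI$ everywhere, and a starting point for which $\Delta_1>\Delta_0$.
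\end{theorem}

\begin{proof}
By rescaling $f$, and since an upper bound on the Hessian can always be enlarged, it suffices to fix $\eta\in(\frac{1+\sqrt5}2,2)$ and construct examples with $L=1+O(\eps)$ for all small $\eps>0$. The surface will be flat along the first step and negatively curved along the second.

Choose even $C^\infty$ functions $q_0,q_1$ with $q_i(0)=0$ and $0\le q_i''\le1$, as follows. The function $q_1''$ equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. The function $q_0''$ is supported in $\{3\le|v|\le7\}$ and has the same integral as $q_1''$. For $v\ge0$ we then have $0\le q_0'\le q_1'\le\min\{v,3\}$, and the two derivatives equal the same constant for $v\ge7$. Hence $q_1-q_0$ is non-negative and bounded, and each $vq_i'-q_i$ is bounded.

Let $\chi$ be a non-decreasing $C^\infty$ function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Give the $(u,y)$-plane the metric $\phi^2du^2+dy^2$, where
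\[
\phi(u,y)=1+\eps^2q(u,y/\eps)~,\qquad q(u,v)=q_0(v)+\chi\Big(\frac{u-\eta}\eps\Big)\big(q_1(v)-q_0(v)\big)~.
\]
This metric is complete because $\phi\ge1$, and its curvature $-\phi_{yy}/\phi$ lies in $[-1,0]$. Uniformly on the plane,
\begin{equation}\label{eq:phi}
0\le\phi_u=O(\eps)~,\qquad\phi_y=O(\eps)~,\qquad\phi_y^2\le y\phi_y\le\phi-1+O(\eps^2)~.
\end{equation}

Let $f(u,y)=h(u)+y^2/2$, where $h$ is $C^\infty$, equals $-u$ for $u\le5$, is eventually constant, and has $0\le h''\le1$. Then $f$ has a minimizer. The non-zero Christoffel symbols are $\Gamma^u_{uu}=\phi_u/\phi$, $\Gamma^u_{uy}=\Gamma^u_{yu}=\phi_y/\phi$ and $\Gamma^y_{uu}=-\phi\phi_y$. In the orthonormal frame $(\partial_u/\phi,\partial_y)$, the Hessian of $f$ therefore has entries
\[
H_{11}=\frac{h''}{\phi^2}-\frac{h'\phi_u}{\phi^3}+\frac{y\phi_y}\phi~,\qquad H_{12}=-\frac{h'\phi_y}{\phi^2}~,\qquad H_{22}=1~.
\]
Since $-1\le h'\le0$, (\ref{eq:phi}) gives $H_{12}^2\le H_{11}\le1+O(\eps)$ and $H_{12}=O(\eps)$. Thus $0\preceq\operatorname{Hess}f\preceq(1+O(\eps))I$ everywhere.

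Start from $x_0=(0,-\eps)$. The metric is Euclidean on $\{u\le\eta,\ |y|\le3\eps\}$, so $x_1=(\eta,\eps v_1)$ with $v_1=\eta-1$, and
\[
\Delta_0=\eta+\tfrac{\eps^2}2(1-v_1^2)~.
\]
Write the second geodesic as $(u(t),\eps v(t))$ for $t\in[0,\eta]$, with $\dot u(0)=1$ and $\dot v(0)=-v_1$. Conservation of speed and the geodesic equation read
\[
\phi^2\dot u^2+\eps^2\dot v^2=1+\eps^2v_1^2~,\qquad\ddot v=\phi\,\dot u^2\,q_v(u,v)~.
\]
They imply $|\ddot v|\le6$, so $v$ and $\dot v$ are bounded uniformly in $\eps$, and
\[
\dot u=1+\tfrac{\eps^2}2\big(v_1^2-\dot v^2-2q(u,v)\big)+O(\eps^4)~.
\]
In particular, $q(u(t),\cdot)=q_1$ for $t\ge2\eps$. By Gr\"onwall's inequality, as $\eps\to0$ the function $v$ converges in $C^1[0,\eta]$ to the solution of $\ddot v=q_1'(v)$ with the same initial data, which is $v_1e^{-t}$. Consequently,
\begin{align*}
\Delta_1&=\int_0^\eta\dot u\,dt+\tfrac{\eps^2}2\big(v_1^2-v(\eta)^2\big)\\
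&=\eta+\tfrac{\eps^2}2v_1^2\Big(\eta-2\int_0^\eta e^{-2t}dt+1-e^{-2\eta}\Big)+o(\eps^2)
=\eta+\tfrac{\eps^2}2\eta v_1^2+o(\eps^2)~.
\end{align*}
It follows that $\Delta_1-\Delta_0=\frac{\eps^2}2\eta(\eta^2-\eta-1)+o(\eps^2)$, which is positive for small $\eps$.
\end{proof}

\section{Conclusion and Discussion}

The threshold $1.75/L$ for convex optimization curves depends on the behavior of $f$ in places that gradient descent never visits. Assuming smoothness only along the path lowers it to exactly $\gamma/L$, and localizing convexity as well lowers it to exactly $1/(L\ln2)$. A convex constraint or regularizer leaves these values unchanged, whereas curvature of the underlying space can break the $1.75/L$ guarantee even under global hypotheses.

Some questions remain. We did not determine the exact Riemannian threshold under global hypotheses, and only place it between $1/\ln2$ and $\frac{1+\sqrt5}2$. For convex functions whose Hessian is bounded on the convex hull of the iterates, the threshold lies between $\gamma$ and $1.75$, and we do not know its value. Finally, our counterexamples locate the thresholds through small violations of convexity, and control the Hessian only on a thin neighborhood of the path. It would be interesting to know how the threshold grows with the width of this neighborhood.

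\appendix

\section{Proof of Lemma \ref{lem:lift}}

\paragraph{Modifying $\psi$ along the ray.}
We use the standard regularized maximum. Fix a convex $\rho\in C^\infty(\R)$ with $\rho(t)=0$ for $t\le-1$ and $\rho(t)=t$ for $t\ge1$. For $\tau>0$, put
\[
G(u,v)=T(u,v)+a(u-1)-2\tau~,\qquad\Psi=G+\tau\rho\Big(\frac{\psi-G}\tau\Big)~.
\]
Then $\Psi=\psi$ where $\psi-G\ge\tau$, and $\Psi=G$ where $G-\psi\ge\tau$. Moreover,
\begin{equation}\label{eq:smax}
\nabla^2\Psi=\rho'\,\nabla^2\psi+(1-\rho')\nabla^2G+\frac{\rho''}\tau\nabla(\psi-G)\nabla(\psi-G)^\top~.
\end{equation}
As $G$ is convex and $0\le\rho'\le1$, we have $\nabla^2\Psi\succeq0$ wherever $\nabla^2\psi\succeq0$.

Since $a(0)=D(0)=D'(0)=0<a'(0)$ and $a>D$ on $(0,\infty)$, there is $\kappa>0$ with $a(r)-D(r)\ge\kappa r$ on $[0,14]$. We examine the set $\Sigma=[p_0,p_1]\cup p([0,14])$ in three parts.
\begin{itemize}
\item On $[p_0,p_1]$ we have $\psi\ge T$ and $a(u-1)\le0$. Hence $\psi-G\ge2\tau$, and $\Psi=\psi$ nearby.
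\item At $p(r)$ with $3\tau/\kappa<r\le14$, we have $G-\psi\ge\kappa r-2\tau>\tau$. Hence $\Psi=G$ nearby, and $\Psi_{vv}=0$ there.
\item At $p(r)$ with $0\le r\le3\tau/\kappa$, we have $\psi_v-G_v=\psi_v(p(r))-\psi_v(p_1)=O(\tau)$. For small $\tau$, these points lie in the open set on which $\nabla^2\psi\succeq0$ is assumed, and (\ref{eq:smax}) gives $\Psi_{vv}\le\psi_{vv}(p_1)+O(\tau)<1$.
\end{itemize}
Fix such a small $\tau<\kappa/3$. Then $\Sigma$ has a compact neighborhood $U$ on which $\nabla^2\Psi\succeq0$ and $\Psi_{vv}<1$. In addition, $\Psi$ is affine near $p([1,14])$, with $\Psi_v=\psi_v(p_1)$ there.

\paragraph{The function and its Hessian.}
Let $h\in C^\infty(\R)$ satisfy $h(t)=t$ for $t\ge-2$, be constant for $t\le-5$, and have $0\le h''\le\frac12$. For small $\eps>0$, define
\[
F(u,y)=-\frac u\eta+\eps^2\Psi(u,y/\eps)~,\qquad f=h\circ F~.
\]
Then
\[
\nabla^2f=h'(F)\begin{pmatrix}\eps^2\Psi_{uu}&\eps\Psi_{uv}\\ \eps\Psi_{uv}&\Psi_{vv}\end{pmatrix}+h''(F)\nabla F\,\nabla F^\top~.
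\]
This matrix is positive semidefinite wherever $\nabla^2\Psi$ is. In particular, $f$ is convex if $\psi$ is. Uniformly for $(u,y/\eps)\in U$, the matrix is within $O(\eps)$ of $\operatorname{diag}\big(h''(F)/\eta^2,\ h'(F)\Psi_{vv}\big)$. Hence $0\preceq\nabla^2f\preceq I$ on this set when $\eps$ is small.

\paragraph{The first two steps.}
In the coordinates $(u,v)=(u,y/\eps)$, a gradient step on $f$ is
\[
(u,v)\mapsto(u,v)+h'(F)\big(1-\eta\eps^2\Psi_u,\ -\eta\Psi_v\big)~.
\]
The first three iterates are therefore $p_0$, $p_1$ and $p(1)-(\eta\eps^2\psi_u(p_1),0)$. Indeed, at these points $F\ge-2/\eta-O(\eps^2)>-2$, so $f=F$ near each of them. It follows that, for small $\eps$,
\[
\Delta_0-\Delta_1=\eps^2\big(S(\psi)+T(p(1))+a(1)-2\tau\big)+O(\eps^4)<0~.
\]

\paragraph{The rest of the path.}
Let $\Lambda$ be the segment that starts at $x_2$, has direction $-\nabla F(x_2)$, and ends on the line $u=15$. In the coordinates $(u,v)$, it lies within $O(\eps^2)$ of $p([1,14])$. Thus $F$ is affine near $\Lambda$, and at its far end $F=-15/\eta+O(\eps^2)<-7$.

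A gradient step from a point of $\Lambda$ moves forward along the same line. It lowers this affine function by $\eta h'(F)\norm{\nabla F}^2\le1/\eta+O(\eps^2)<1$, and it has length zero if $F\le-5$. By induction, all later iterates lie on $\Lambda$ and satisfy $F\ge-6$. They move monotonically along $\Lambda$, so they converge, and $h'(F)=0$ at the limit. Since $h$ is convex, the limit is a global minimizer of $f$.

Finally, the closure of the path is contained in $[x_0,x_1]\cup[x_1,x_2]\cup\Lambda$. In the coordinates $(u,v)$, this set lies within $O(\eps^2)$ of $\Sigma$, and hence in the interior of $U$. \qed

\end{document}
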